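# Evaluating Log Neural Controlled Differential Equations: The Lie Brackets Cost a Hankel Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of a Log neural controlled differential equation (Log-NCDE) combines a log-signature with the iterated Lie brackets of a neural network. This paper determines how many times each weight matrix must be applied in order to evaluate it. For a hidden layer, the answer is the rank of the Hankel matrix of the log-signature: an exact algorithm attains this number, and for almost every sufficiently wide network no deterministic algorithm uses fewer. With $v$ channels and truncation depth $N$, the rank is generically of order $v^{\lfloor N/2\rfloor}$, whereas treating the network as a differentiable black box requires order $v^{N-1}$ calls. For a network of width $n$, the cost of an evaluation falls from order $v^Nn^2$ to $O(v^{\lceil N/2\rceil}n^2+v^Nn)$. Hence, at every depth $N\ge2$, calculating the Lie brackets is asymptotically cheaper than learning them as extra outputs.

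## 1. Introduction

### 1.1. The Cost of the Lie Brackets

Neural controlled differential equations model a time series through $\mathrm dh_t=\sum_{i=1}^vf_i(h_t)\,\mathrm dX^i_t$, where $X$ interpolates the data and $f=(f_1,\ldots,f_v)$ is a neural network (Kidger et al., 2020). On each interval of a partition, the Log-ODE method replaces this equation by the flow of one vector field $\bar f(\cdot)\ell$. Here, $\ell$ is the depth-$N$ log-signature of $X$ and $\bar f$ consists of the iterated Lie brackets of $f$.

Neural rough differential equations (NRDEs) avoid the brackets by learning $\bar f$ directly (Morrill et al., 2021). Log-NCDEs calculate them and achieve better accuracy (Walker et al., 2024). However, the cost of doing so is one of the two reasons why Walker et al. stop at $N=2$. This paper asks how much of that cost is necessary.

### 1.2. Log Neural Controlled Differential Equations

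Throughout, $v,N\ge2$ and $f$ is a fully connected network on $\mathbb R^u$ with $m\ge1$ hidden layers of width $n_h$,

$$a^0=h,\qquad a^j=\sigma(W^ja^{j-1}+b^j),\qquad f_i(h)=\tau(U^ia^m+d^i).\tag{1}$$

The activations $\sigma$ and $\tau$ are smooth and act coordinatewise. We call $W^1,\ldots,W^m$ the *trunk* matrices and $U^1,\ldots,U^v$ the *heads*, and write $\theta$ for all of the parameters. A *product* is the multiplication of a vector by one of these matrices or by its transpose.

At depth two, Walker et al. (2024) use $v$ Jacobian-vector products (JVPs) of $f$, which gives the same asymptotic cost as a NRDE. Thompson et al. (2026) report the same count, and reach higher depths by recursion over a Lyndon basis. Nested JVPs use order $v^{N-1}$ products with every matrix, even when intermediate results are shared. The cost model of Bayer et al. (2023) likewise charges for order $v^N$ vector fields. We know of no earlier lower bound for this problem.

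### 1.3. Higher Order Automatic Differentiation

Forward-mode differentiation evaluates a program over a finite-dimensional commutative algebra (Ishii, 2021), and a smaller algebra means fewer products. The forward Laplacian (Li et al., 2023) and collapsed Taylor mode (Dangel et al., 2025) obtain such savings for linear differential operators, by summing the highest order coefficients before propagating them. A related phenomenon is known in algebraic geometry. A generic cubic in $v$ variables is a sum of no fewer than order $v^2$ cubes, but it is represented by a local algebra of dimension $O(v)$ (Bernardi & Ranestad, 2013).

Our method belongs to this family. However, $\bar f(h)\ell$ is not linear in $f$, as the directions of differentiation are themselves derivatives of the network. The algebra must therefore also allow the output to be fed back into the input.

### 1.4. Contributions

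Let $\rho(\ell)$ be the rank of the matrix whose $(x,y)$ entry is the coefficient of the word $xy$ in $\ell$, with $y$ non-empty.

Section 3.2 evaluates $\bar f(h)\ell$ exactly using $\rho(\ell)$ products with each trunk matrix. A similar rank gives the count for each head. Section 3.3 shows that $\rho(\ell)$ is generically of order $v^{\lfloor N/2\rfloor}$. In particular, depth three needs at most $2v+1$ passes through the trunk, against $v+1$ for depth two.

Section 4.1 proves that these counts are optimal for every non-zero $\ell$ and every matrix of a generic wide network. It also shows that no solver of order $N$ can improve the exponent. Section 4.2 proves that the exponent cannot be reached by combining JVPs, vector-Jacobian products, or their higher order versions when $N\ge3$.

## 2. Mathematical Background

### 2.1. The Shuffle Algebra

Let $T$ be the real span of the words in the letters $1,\ldots,v$, with the words taken to be orthonormal. Write $z_w=\langle z,w\rangle$, and identify scalars with multiples of the empty word $\emptyset$. *Level $k$* of $z$ is its part on words of length $k$. Juxtaposition denotes concatenation, and $\alpha(i_1\cdots i_k)=(-1)^ki_k\cdots i_1$.

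**Definition 2.1.** The shuffle product is the commutative and associative product
$$(z\sqcup\!\sqcup z')_w=\sum_{C\subset\{1,\ldots,|w|\}}z_{w|C}\,z'_{w|C^c},$$
where $w|C$ is the subword of $w$ in the positions $C$.

Let $\mathfrak L^N\subset T$ be the Lie polynomials of degree at most $N$, and $\mathfrak L_N$ those which are homogeneous of degree $N$. For a Lie polynomial $\ell$ and non-empty words $x,y$ (Reutenauer, 1993),

$$\langle\ell,x\sqcup\!\sqcup y\rangle=0,\qquad\alpha(\ell)=-\ell.\tag{2}$$

The signature of a bounded variation path satisfies

$$S_{r,s}S_{s,t}=S_{r,t},\qquad\langle S,x\sqcup\!\sqcup y\rangle=\langle S,x\rangle\langle S,y\rangle,\qquad\langle S^{-1},y\rangle=\langle S,\alpha(y)\rangle.\tag{3}$$

By the theorems of Chen and Chow, the depth-$N$ log-signatures of such paths are exactly the elements of $\mathfrak L^N$ (Friz & Victoir, 2010, Chapter 7).

Let $T_{<N}$ be the shuffle algebra with all words of length at least $N$ set to zero. Concatenation inside a pairing with $\ell$ is never truncated. A smooth function $\sigma$ acts on $T_{<N}$ by

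$$\sigma(z)=\sum_{k<N}\frac{\sigma^{(k)}(z_\emptyset)}{k!}(z-z_\emptyset)^{\sqcup\!\sqcup k}.\tag{4}$$

### 2.2. The Log-ODE Vector Field

Let $L_i\varphi=J_\varphi f_i$, where $J$ denotes the Jacobian, and let $L_{i_1\cdots i_k}=L_{i_1}\cdots L_{i_k}$. With the bracket $[f_i,f_j]=J_{f_j}f_i-J_{f_i}f_j$, the Log-ODE vector field of $\ell\in\mathfrak L^N$ is
$$\bar f(h)\ell=\sum_w\ell_w\,(L_w\mathrm{Id})(h).$$

**Definition 2.2.** The truncated Chen–Fliess series of $\varphi$ at $h$ is $\mathcal C\varphi=\sum_{|w|<N}(L_w\varphi)(h)\,w$ (Fliess, 1981).

The Leibniz rule gives $\mathcal C(\varphi\psi)=\mathcal C\varphi\sqcup\!\sqcup\mathcal C\psi$. Since $\mathcal C$ only depends on derivatives of order below $N$ at $h$, Taylor's theorem gives $\mathcal C(\sigma\circ\varphi)=\sigma(\mathcal C\varphi)$. Furthermore, $L_{wi}\mathrm{Id}=L_wf_i$, so

$$\mathcal C\,\mathrm{Id}=h+\sum_i(\mathcal Cf_i)\,i,\qquad\bar f(h)\ell=\sum_i\langle\ell,(\mathcal Cf_i)\,i\rangle.\tag{5}$$

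### 2.3. The Hankel Rank

**Definition 2.3.** For $\ell\in\mathfrak L^N$ and a letter $i$, define matrices indexed by words,
$$H(x,y)=\ell_{xy}\quad(y\neq\emptyset),\qquad H_i(x,y)=\ell_{xiy}.$$
Their ranks are $\rho=\rho(\ell)$ and $\rho_i=\rho_i(\ell)$. Their left kernels are
$$I_i=\{z\in T_{<N}:\langle\ell,ziy\rangle=0\text{ for all words }y\},\qquad I=\bigcap_iI_i.$$

The spaces $I$ and $I_i$ have codimensions $\rho$ and $\rho_i$ in $T_{<N}$. Ranks of this kind give the size of the smallest linear realisation of a series (Fliess, 1974), and of the smallest branching program for a homogeneous non-commutative polynomial (Nisan, 1991). They are therefore the natural count when $f$ is linear. The question is whether a non-linear network needs more.

## 3. Method

### 3.1. The Hankel Kernel

To work modulo $I$, it must be possible to apply (4) modulo $I$. For a general tensor, it is not. If $\ell$ is the single word $123$, then the letter $2$ lies in $I$, but $1\sqcup\!\sqcup2=12+21$ does not. The key observation is that this cannot happen for a log-signature.

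**Lemma 3.1.** *If $\ell\in\mathfrak L^N$, then $I$ and every $I_i$ are shuffle ideals of $T_{<N}$. Moreover, $z\in I_i$ implies $zi\in I$ and $\langle\ell,zi\rangle=0$.*

*Proof.* Lie polynomials satisfy the Kleiss–Kuijf relation

$$\langle\ell,xiy\rangle=\langle\ell,(x\sqcup\!\sqcup\alpha(y))\,i\rangle\tag{6}$$

(Kleiss & Kuijf, 1989; Frost et al., 2020), for which Appendix A includes a proof. As $\alpha$ is invertible, $z\in I_i$ if and only if $\langle\ell,(z\sqcup\!\sqcup z')i\rangle=0$ for all $z'$. By associativity, this condition defines an ideal. Hence $I$ is also an ideal. The last statement follows from Definition 2.3. ∎

### 3.2. Evaluating the Vector Field

Scan the words of length below $N$ from longest to shortest. Keep a word if, modulo $I$, it is not a linear combination of the words already kept. This keeps $\rho$ words. Let $\Pi$ be the projection onto their span with kernel $I$, and define $\Pi_i$ from $I_i$ in the same way. These maps depend only on the data, so they can be found by Gaussian elimination once, before training.

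Now give every neuron a value in $T_{<N}$, and solve

$$\mathbf a^0=h+\sum_i\mathbf f_i\,i,\qquad\mathbf a^j=\sigma(W^j\,\Pi\mathbf a^{j-1}+b^j),\qquad\mathbf f_i=\tau(U^i\,\Pi_i\mathbf a^m+d^i).\tag{7}$$

A weight matrix in (7) only acts on the coefficients of kept words.

**Theorem 3.2.** *For every $\ell\in\mathfrak L^N$, network (1), and point $h$, the system (7) has a unique solution, and*
$$\bar f(h)\ell=\sum_i\langle\ell,\mathbf f_i\,i\rangle.$$
*Given the projections, the solution can be found in $N$ sweeps through the network. In total, these use $\rho$ products with each $W^j$, $\rho_i$ products with $U^i$, and $O_N(v^N(u+mn_h))$ further operations. Evaluating a derivative of an activation counts as one operation.*

*Proof.* See Appendix B. ∎

At low depth, the worst-case counts need no elimination. For $N=2$, the saving is the rearrangement $\sum_kJ_{f_k}(\sum_i\ell_{ik}f_i)$, in which each head is differentiated in only one direction. This is familiar from stochastic Runge–Kutta methods (Rößler, 2010).

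For $N=3$, store $2v+1$ numbers at each neuron: $z_\emptyset$, $z_i$, and $z^{(k)}=\sum_{i,j}\ell_{ijk}z_{ij}$. An activation sends them to
$$\sigma(z_\emptyset),\qquad\sigma'(z_\emptyset)z_i,\qquad\sigma'(z_\emptyset)z^{(k)}+\sigma''(z_\emptyset)\sum_{i,j}\ell_{ijk}z_iz_j,$$
which is a forward Laplacian rule for each $k$. The three sweeps have inputs $h$, then $(\mathbf f_i)_\emptyset$, and then $\sum_{i,j}\ell_{ijk}(\mathbf f_j)_i$. The result is
$$\sum_k\Big(\ell_k(\mathbf f_k)_\emptyset+\sum_i\ell_{ik}(\mathbf f_k)_i+\mathbf f_k^{(k)}\Big),$$
so each head is used $v+2$ times. For $N\ge5$, collapsing only the top level leaves order $v^{N-2}$ coefficients in the trunk. Lemma 3.1 allows every level to be reduced.

### 3.3. Computational Cost

Define
$$R(v,N)=\sum_{k=0}^{N-1}v^{\min(k,N-k)},\qquad R'(v,N)=\sum_{k=0}^{N-1}v^{\min(k,N-1-k)}.$$

**Theorem 3.3.**

1. *Every $\ell\in\mathfrak L^N$ has $\rho\le R(v,N)$ and $\rho_i\le R'(v,N)$.*
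2. *If $v>N$, then almost every $\ell$, in either $\mathfrak L^N$ or $\mathfrak L_N$, has $\rho\ge R(v-N,N)$ and $\rho_i\ge R'(v-N,N)$. If $v\ge N^2$, then almost every $\ell$ has $\rho=R(v,N)$ when $N$ is odd, and $\rho_i=R'(v,N)$ when $N$ is even.*
3. *The log-signature of a path with $K$ linear pieces has $\rho\le1+KN^2(N-1)/2$, regardless of $v$.*

*Proof.* See Appendix C. ∎

As $v\to\infty$, the generic rank is therefore asymptotic to $v^{N/2}$ for even $N$ and to $2v^{(N-1)/2}$ for odd $N$. The number of operations for one evaluation is

$$\rho\left(2un_h+2(m-1)n_h^2\right)+2un_h\sum_i\rho_i+O_N\!\left(v^N(u+mn_h)\right).\tag{8}$$

Fix $m$ and $N$, and let $u=n_h=n$. Then (8) is $O(v^{\lceil N/2\rceil}n^2+v^Nn)$. Nested JVPs cost order $v^Nn^2$, as does the final layer of a NRDE, which has $\dim\mathfrak L^N$ heads. The ratio of (8) to either cost is $O(v^{-\lfloor N/2\rfloor}+n^{-1})$.

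*Table 1. Numbers of products for $v=6$. "Unreduced" is (7) without the projections. For $N=2$, this is $v$ JVPs with a shared forward pass. "Reduced" is the upper bound in Theorem 3.3.*

| $N$ | Each trunk matrix, unreduced | Each trunk matrix, reduced | All heads, unreduced | All heads, reduced | All heads, NRDE |
|---|---|---|---|---|---|
| 2 | 7 | 7 | 42 | 12 | 21 |
| 3 | 43 | 13 | 258 | 48 | 91 |
| 4 | 259 | 49 | 1554 | 84 | 406 |
| 5 | 1555 | 85 | 9330 | 300 | 1960 |

### 3.4. Limitations

This paper counts operations in exact arithmetic and reports no run times. The conditioning of the projections is not analysed, although the formulae for $N=2,3$ involve no division. The projections take $O(Nv^N)$ storage per interval. The last term in (8) is not included in Table 1, and it dominates for narrow networks. Only the numbers of products are claimed to be optimal.

## 4. Lower Bounds

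In this section, $\sigma$ and $\tau$ are real analytic, vanish at zero, and have non-zero derivative there. This covers SiLU and $\tanh$, the activations used in Log-NCDEs.

### 4.1. Products with the Weights

Consider a deterministic algorithm which knows $\ell$, $h$, and every parameter except one weight matrix $W$. It may request $W\xi$ or $W^\top\eta$ for adaptively chosen vectors. All other computation is free and unrestricted.

**Theorem 4.1.** *Let $\ell\in\mathfrak L^N$ be non-zero and $u,n_h>\rho(\ell)$. The following holds for almost every $(\theta,h)$. Let $W$ be a trunk matrix and $\mathcal U$ a neighbourhood of its value. There is $\delta>0$ such that every algorithm using fewer than $\rho$ products has error at least $\delta$ in $\bar f(h)\ell$ for some $W\in\mathcal U$. The same holds for $U^i$, with $\rho_i$ in place of $\rho$.*

*Proof.* See Appendix D. ∎

Thus (7) is optimal for all of the matrices simultaneously, and neither reverse mode nor finite differences can save a product. Some condition on the width is necessary, as $n_h$ products reveal the whole matrix. The bound also extends beyond the Log-ODE method.

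**Corollary 4.2.** *In Theorem 4.1, let $\ell\in\mathfrak L_N$, let $\mathcal U$ be bounded, and let $X$ be a bounded variation path with depth-$N$ log-signature $\ell$. Suppose a solver finds the terminal value of the equation driven by $\varepsilon X$ from $h$, with error $o(\varepsilon^N)$ uniformly on $\mathcal U$. For all small $\varepsilon$, it uses at least $\rho(\ell)$ products for some value in $\mathcal U$ of the trunk matrix $W$.*

*Proof.* The depth-$N$ signature of $\varepsilon X$ is $1+\varepsilon^N\ell$. By Taylor expansion, the terminal value is $h+\varepsilon^N\bar f(h)\ell+O(\varepsilon^{N+1})$, uniformly on $\mathcal U$. For small $\varepsilon$, the solver therefore determines $\bar f(h)\ell$ with error below $\delta$. ∎

Conversely, an explicit Runge–Kutta method of order $N$ applied to the Log-ODE has error $O(\varepsilon^{N+1})$ and uses $O_N(1)$ evaluations. For wide networks, the optimal worst-case number of products per trunk matrix in a step of order $N$ is therefore $\Theta_N(v^{\lfloor N/2\rfloor})$.

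### 4.2. Black-Box Differentiation

A *call* returns either $D^kf(x)[\xi_1,\ldots,\xi_k]\in\mathbb R^{u\times v}$, or the linear form $\xi\mapsto\langle\omega,D^{k+1}f(x)[\xi,\xi_1,\ldots,\xi_k]\rangle$. The order $k\ge0$, the point, the directions, and $\omega\in\mathbb R^{u\times v}$ are chosen adaptively. A nesting of JVPs and vector-Jacobian products of fixed order amounts to a bounded number of calls.

**Theorem 4.3.** *Let $u>v$, let $h\in\mathbb R^u$, and suppose $\sigma$ is not a polynomial. For almost every $\ell\in\mathfrak L^N$, a deterministic algorithm which evaluates $\bar f(h)\ell$ from calls, for networks (1) of every size, needs at least*
$$\frac{N-1}{Nv}\binom{v+N-2}{N}=\Omega_N(v^{N-1})$$
*calls in the worst case.*

*Proof.* See Appendix E. ∎

At depth three, this is $(v^2-1)/9$ calls, compared with $2v+1$ passes through the trunk in (7).

## 5. Discussion

Nested JVPs have the best possible order among black-box methods. Improving on that order requires a new rule for the activations, under which different directions of differentiation interact at each neuron. The gap between Theorems 3.2 and 4.3 parallels the gap between sums of powers and local algebras described in Section 1.3.

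The proof of Theorem 4.1 only uses networks which are close to linear, whereas Theorem 3.2 holds for all networks. The two agree because of Lemma 3.1. For a Lie polynomial, the coefficients needed by a linear vector field already determine those needed by every non-linear one.

## 6. Conclusion

This paper showed that the number of weight products needed for the Log-ODE vector field of a wide network is a Hankel rank of the log-signature. The optimal method has about half the exponent in $v$ of nested JVPs, and it makes Log-NCDEs asymptotically cheaper to evaluate than NRDEs. Directions for future work include a stable implementation at high depth, and the trade-off between error and products when $H$ is only approximately of low rank.

## Impact Statement

This work is theoretical. Its intended effect is to reduce the computation used by continuous-time models of time series.

## A. Additional Mathematical Details

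**Lemma A.1.** *For all words $x,y$ and letters $i$,*
$$\sum_{y=y'y''}(xiy')\sqcup\!\sqcup\alpha(y'')=(x\sqcup\!\sqcup\alpha(y))\,i.$$

*Proof.* For a bounded variation path $X$ on $[0,1]$, Fubini's theorem gives

$$\langle S_{0,1},xiy'\rangle=\int_0^1\langle S_{0,t},x\rangle\langle S_{t,1},y'\rangle\,\mathrm dX^i_t.\tag{9}$$

By (3), pairing the left side of the identity with $S_{0,1}$ gives
$$\int_0^1\langle S_{0,t},x\rangle\langle S_{t,1}S_{0,1}^{-1},y\rangle\,\mathrm dX^i_t=\int_0^1\langle S_{0,t},x\sqcup\!\sqcup\alpha(y)\rangle\,\mathrm dX^i_t,$$
where we used $S_{t,1}S_{0,1}^{-1}=S_{0,t}^{-1}$. This is the pairing of the right side with $S_{0,1}$. Signatures separate the elements of $T$, since applying $\partial_{t_1}\cdots\partial_{t_k}$ at zero to the signature $e^{t_1i_1}\cdots e^{t_ki_k}$ gives the word $i_1\cdots i_k$. ∎

Pair this identity with a Lie polynomial. By (2), only the term with $y''=\emptyset$ remains, which proves (6).

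## B. Proof of Theorem 3.2

Two lemmas are needed. The first concerns the activations and the second concerns the projections.

**Lemma B.1.** *Let $\mathcal J$ be an ideal of $T_{<N}$. If $z\equiv z'$ modulo $\mathcal J$, then $\sigma(z)\equiv\sigma(z')$ modulo $\mathcal J$.*

*Proof.* We may assume that $\mathcal J$ is proper. An element with non-zero constant term is invertible, so $z_\emptyset=z'_\emptyset$. Hence (4) applies the same polynomial to $z$ and $z'$. ∎

**Lemma B.2.** *Level $k$ of $\Pi z$, and of $\Pi_iz$, depends only on levels $0,\ldots,k$ of $z$. The matrices of $\Pi$ and $\Pi_i$ have at most $2Nv^N$ and $2Nv^{N-1}$ non-zero entries, respectively.*

*Proof.* By the order of the scan, each word of length $p$ is sent to a combination of kept words of length at least $p$. This proves the first claim.

For $\Pi$, the number of such kept words is the rank of the rows of $H$ with $|x|\ge p$. These rows vanish unless $|y|\le N-p$, so their rank is at most $2v^{N-p}$. Summing over the $v^p$ words of each length $p<N$ gives $2Nv^N$. For $H_i$, the same rows vanish unless $|y|\le N-1-p$. ∎

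*Proof of Theorem 3.2.* **Existence and uniqueness.** Level $0$ of $\mathbf a^0$ is $h$, and level $k\ge1$ is determined by level $k-1$ of the $\mathbf f_i$. By Lemma B.2 and (4), level $k$ of each later layer is determined by levels $0,\ldots,k$ of the preceding layer. Hence, sweeps $k=0,\ldots,N-1$ produce the unique solution one level at a time.

**Correctness.** By Section 2.2, the series $\mathcal Ca^j$ and $\mathcal Cf_i$ satisfy (7) with the projections removed. Let $T_{\ge k}$ be the ideal of $T_{<N}$ spanned by the words of length at least $k$. We show that
$$\mathbf a^0\equiv\mathcal Ca^0\pmod{I+T_{\ge k}},\qquad k=0,\ldots,N.$$
The case $k=0$ is trivial, so assume the claim for some $k$. By Lemma 3.1, $I+T_{\ge k}$ is an ideal, and $\Pi$ is the identity modulo this ideal. Applying Lemma B.1 at each layer gives $\mathbf a^m\equiv\mathcal Ca^m$ modulo $I+T_{\ge k}$. As $I\subset I_i$, the same argument for head $i$ gives

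$$\mathbf f_i\equiv\mathcal Cf_i\pmod{I_i+T_{\ge k}}.\tag{10}$$

Appending the letter $i$ maps $I_i+T_{\ge k}$ into $I+T_{\ge k+1}$, which completes the induction. At $k=N$, (10) says that $\mathbf f_i-\mathcal Cf_i$ has coordinates in $I_i$. The output formula now follows from Lemma 3.1 and (5).

**Cost.** Each weight matrix multiplies the coefficient vector of each kept word once, during the sweep given by the length of that word. This makes $\rho$ products with $W^j$ and $\rho_i$ with $U^i$.

By Definition 2.1, a truncated shuffle product costs $O_N(v^{N-1})$. The $mn_h+uv$ activations therefore cost $O_N(v^{N-1}mn_h+v^Nu)$ over all of the sweeps. The map $\Pi$ is applied at $u+(m-1)n_h$ neurons, and each of the $v$ maps $\Pi_i$ is applied at $n_h$ neurons. By Lemma B.2, these cost $O_N(v^N(u+mn_h))$. The final pairing costs $O(uv^N)$. ∎

## C. Proof of Theorem 3.3

A Lie polynomial is far from being a generic tensor, so the lower bounds on the ranks require two lemmas. The first is a classical argument of Flanders (1962).

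**Lemma C.1.** *Let $M_0$ have maximal rank in a linear space $\mathcal M$ of matrices. If $z^\top M_0=0$, then $\operatorname{rank}M_0\ge\dim\{z^\top M:M\in\mathcal M\}$.*

*Proof.* For $t\neq0$, the row space of $M_0+tM$ contains $z^\top M$. It also contains vectors which tend to a basis of the row space of $M_0$ as $t\to0$. By maximality, $z^\top M$ must lie in the row space of $M_0$. ∎

**Lemma C.2.** *Let $v>N$, and let $z\neq0$ be homogeneous of degree $p$, with $1\le p<N$. Put $q=N-p$. As $\ell$ ranges over $\mathfrak L_N$, the functions $y\mapsto\langle\ell,zy\rangle$ on words of length $q$ form a space of dimension $D(z)\ge(v-N)^q$.*

*Proof.* Choose a word $w=i_1\cdots i_p$ with $z_w\ne0$. Let $A$ be its set of letters and $B$ the remaining letters, so that $|B|\ge v-N$.

Let $\Delta_t$ be the substitution which multiplies each letter of $B$ by $t$. For $t\neq0$, it is a self-adjoint automorphism preserving $\mathfrak L_N$, so $D(\Delta_tz)=D(z)$. Rank is lower semicontinuous, so $D(z)\ge D(\Delta_0z)$. We may therefore assume that $z$ only uses letters in $A$.

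For a word $y=j_1\cdots j_q$ in $B$, let
$$\ell^y=[\cdots[[i_1,[i_2,\cdots[i_p,j_1]\cdots]],j_2],\cdots,j_q].$$
Every word in its expansion, other than $wy$, has a letter of $B$ before a letter of $A$. Hence $\langle\ell^y,zy'\rangle=z_w\delta_{yy'}$ for words $y'$ in $B$. This gives $|B|^q$ independent functions. ∎

*Proof of Theorem 3.3.* **Part 1.** Every non-zero entry of $H$ lies in a row with $|x|\le\lfloor N/2\rfloor$ or a column with $1\le|y|<\lceil N/2\rceil$. There are $R(v,N)$ such rows and columns. For $H_i$, use the rows with $|x|\le\lfloor(N-1)/2\rfloor$ and the columns with $|y|<\lceil(N-1)/2\rceil$. There are $R'(v,N)$ of these.

**Part 2.** Group the rows and columns by length. Both $H$ and $H_i$ are block anti-triangular, so their ranks are at least the sums of the ranks of their anti-diagonal blocks. These blocks have size $v^k\times v^q$, where $k+q=N$ for $H$ and $k+q=N-1$ for $H_i$. They depend linearly on level $N$ of $\ell$ alone, so for almost every $\ell$ each attains its maximal rank.

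The block of $H$ with $k=0$ has rank one. For the others, $\alpha(\ell)=-\ell$ shows that exchanging $k$ and $q$ preserves the rank, so assume that $k\le q$. A block of maximal rank either has rank $v^k$ or has a non-zero left null vector $z$. In the second case, apply Lemma C.1, followed by Lemma C.2 with $z$ for $H$ or with $zi$ for $H_i$. In both cases, the rank is at least
$$\min\{v^k,(v-N)^q\}\ge(v-N)^k.$$
Summing over the blocks proves the lower bounds.

If $k<q$ and $v\ge N^2$, then $k+1\le N-1$, and Bernoulli's inequality gives $(v-N)^q\ge v^k(v-(k+1)N)\ge v^k$. Thus every non-square block has full rank. There is no square block in $H$ when $N$ is odd, and none in $H_i$ when $N$ is even.

**Part 3.** On levels $1,\ldots,N$, the log-signature is a linear combination of the first $N$ concatenation powers of the signature. These powers are $\tilde S_{0,1},\ldots,\tilde S_{0,N}$, where $\tilde S$ is the signature of $N$ consecutive copies of the path. By (9), every column of $H$ lies in the span of the individual levels $p<N$ of $\tilde S_{0,t}$, for $t\in[0,N]$.

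Level $p\ge1$ is a continuous function of $t$ which starts at zero and is polynomial of degree at most $p$ on each of $NK$ pieces. Its values therefore span at most $pNK$ dimensions. Summing over $p$, and adding one for level zero, gives the result. ∎

## D. Proof of Theorem 4.1

Let $g(\theta,h)$ be the first coordinate of $\bar f(h)\ell$. We first bound the rank of its gradient with respect to each matrix. We then use a resisting oracle, in the sense of Nemirovski & Yudin (1983).

Put $r=\rho+1$. For $r\times r$ matrices $M_1,\ldots,M_v$, write $M_{i_1\cdots i_k}=M_{i_k}\cdots M_{i_1}$. Given $c\in\mathbb R^r$, let $P$ have columns $M_xc$ and let $Q$ have columns $M_y^\top e_1$. All words have length at most $N$, and $H$ is extended by a zero column at $y=\emptyset$.

**Lemma D.1.** *There are $M_1,\ldots,M_v$ and $c$ such that $PHQ^\top$ has rank $\rho$ and each $PH_iQ^\top$ has rank $\rho_i$.*

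*Proof.* We use the usual prefix construction from realisation theory. Let $\mathcal S$ be the column space of $H$, viewed as a space of functions on words. It has dimension $\rho$, contains the columns of each $H_i$, and is closed under $\phi\mapsto\phi(\,\cdot\,i)$.

Order the words by length and then lexicographically. Let $\mathcal P$ consist of the words whose evaluation functional on $\mathcal S$ is not a combination of those of earlier words. Then $|\mathcal P|=\rho$, and restriction to $\mathcal P$ is injective on $\mathcal S$. By the closure property, $x\notin\mathcal P$ implies $xi\notin\mathcal P$. Hence $\mathcal P$ is closed under prefixes.

Index $\rho$ of the basis vectors by $\mathcal P$ and take $c=e_\emptyset$. Let $M_ie_x=e_{xi}$ when $xi\in\mathcal P$, and let $M_i$ vanish on all other basis vectors. Then $M_xc=e_x$ for $x\in\mathcal P$, and $M_xc=0$ otherwise. For this choice, $P$ is injective on $\mathcal S$.

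Next, let $\mathcal S'$ be spanned by the rows of $H$ and the indicator of $\emptyset$. It has dimension $r$ and contains every function $y\mapsto\ell_{xy}$. Therefore, it contains the rows of each $H_i$ and is closed under $\phi\mapsto\phi(i\,\cdot\,)$. The mirror image of the construction, with $M_i^\top e_y=e_{iy}$ and $e_\emptyset=e_1$, gives a choice for which $Q$ is injective on $\mathcal S'$.

Each injectivity condition holds on a non-empty Zariski open set of $(M_1,\ldots,M_v,c)$, so they hold together at some point. At that point, multiplication by $P$ and $Q^\top$ preserves the ranks of $H$ and $H_i$. ∎

**Lemma D.2.** *For almost every $(\theta,h)$, $\operatorname{rank}\nabla_{W^j}g\ge\rho$ and $\operatorname{rank}\nabla_{U^i}g\ge\rho_i$ for all $j$ and $i$.*

*Proof.* The minors of these gradients are analytic in $(\theta,h)$, so it suffices to find one point for each inequality. Set the biases to zero. Let each weight matrix vanish outside its leading $r\times r$ block, with block $Z_j/\sigma'(0)$ in $W^j$ and $M_i/\tau'(0)$ in $U^i$.

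Then $f_i(0)=0$, and $J_{f_i}(0)$ is $A_i=M_iZ_m\cdots Z_1$, padded with zeros. By induction on $k$, the function $L_{i_1\cdots i_k}\mathrm{Id}$ vanishes at zero and has Jacobian $A_{i_k}\cdots A_{i_1}$ there. Hence, as $\varepsilon\to0$,
$$\varepsilon^{-1}g(\theta,\varepsilon c)\to g_0=\sum_{w=i_1\cdots i_k}\ell_w\,e_1^\top A_{i_k}\cdots A_{i_1}c.$$
As $g$ is smooth, the derivatives in $Z_j$ and $M_i$ also converge. When every $Z_j$ is the identity, the product rule gives
$$\nabla_{Z_j}g_0=\sum_{x,\;y\ne\emptyset}\ell_{xy}(M_y^\top e_1)(M_xc)^\top=(PHQ^\top)^\top,\qquad\nabla_{M_i}g_0=(PH_iQ^\top)^\top.$$
Choose $M_i$ and $c$ as in Lemma D.1. By lower semicontinuity of rank, the inequalities hold at $h=\varepsilon c$ for small $\varepsilon\neq0$. ∎

*Proof of Theorem 4.1.* Take $(\theta,h)$ as in Lemma D.2, and regard $g$ as a function of the trunk matrix $W$, whose value is $W_0$. Let $G=\nabla g(W_0)$, and let $s>0$ be its $\rho$th singular value. By Taylor's theorem, there is $t>0$ such that every $E$ of unit Frobenius norm satisfies $W_0+tE\in\mathcal U$ and
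$$|g(W_0+tE)-g(W_0)-t\langle G,E\rangle|\le ts/2.$$

Run an algorithm with fewer than $\rho$ products on $W_0$. Let $O_1$ and $O_2$ be the orthogonal projections onto the complements of the spans of its vectors $\xi$ and $\eta$, respectively. Put $E_0=O_2GO_1$. The matrix
$$G-E_0=(1-O_2)G+O_2G(1-O_1)$$
has rank below $\rho$, so $\|E_0\|_F\ge s$ by the Eckart–Young theorem. Therefore, $E=E_0/\|E_0\|_F$ satisfies $\langle G,E\rangle=\|E_0\|_F\ge s$.

Every request has $E\xi=0$ or $E^\top\eta=0$, as appropriate. By induction on the requests, the algorithm receives the same answers on $W_0$ and $W_0+tE$, and so returns the same output. The two values of $g$ differ by at least $ts/2$, which proves the claim with $\delta=ts/4$. The proof for a head is identical. ∎

## E. Proof of Theorem 4.3

Let $\mathrm{Sym}$ be the orthogonal projection of $(\mathbb R^v)^{\otimes N}$ which symmetrises the first $N-1$ factors. A prime denotes the first $v$ coordinates of a vector in $\mathbb R^u$. Fix a non-zero value $\kappa$ of $\tau$. For $p$ in the range of $\mathrm{Sym}$, define
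$$P_i(\xi)=\langle p,\xi^{\otimes(N-1)}\otimes e_i\rangle,\qquad f^p_i(x)=\kappa e_i+P_i((x-h)')\,e_{v+1}.$$
These fields do not depend on coordinate $v+1$. For $k\ge1$, it follows that $L_{j_1\cdots j_ki}\mathrm{Id}=\kappa^k(\partial_{j_1}\cdots\partial_{j_k}P_i)\,e_{v+1}$. Since $P_i$ is homogeneous of degree $N-1$,

$$\bar f^p(h)\ell-\bar f^0(h)\ell=\kappa^{N-1}(N-1)!\,\langle p,\ell\rangle\,e_{v+1}.\tag{11}$$

**Lemma E.1.** $\dim\mathrm{Sym}(\mathfrak L_N)\ge(N-1)\binom{v+N-2}{N}$.

*Proof.* Suppose $p$ is orthogonal to $\mathrm{Sym}(\mathfrak L_N)$. By (11), every bracket of length $N$ of $f^p$ vanishes at $h$. Now,
$$[f^p_{j_1},[\cdots,[f^p_{j_{N-2}},[f^p_i,f^p_k]]\cdots]]=\kappa^{N-1}\partial_{j_1}\cdots\partial_{j_{N-2}}(\partial_iP_k-\partial_kP_i)\,e_{v+1}.$$
Hence $\partial_iP_k=\partial_kP_i$, so $(P_1,\ldots,P_v)$ is the gradient of a form of degree $N$. The required dimension is therefore at least
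$$v\binom{v+N-2}{N-1}-\binom{v+N-1}{N}=(N-1)\binom{v+N-2}{N}.\qquad∎$$

**Lemma E.2.** *Fix $p$, finitely many points, and an order $k$. For all small $\varepsilon$, some network (1) has the same derivatives of order $0,\ldots,k$ as $f^{\varepsilon p}$ at those points.*

*Proof.* For smooth non-polynomial $\sigma$, the span of the functions $\sigma(w\cdot\xi+b)$ is dense in $C^k$ on compact sets (Pinkus, 1999, Theorem 4.1). Its image in the finite-dimensional space of derivatives at the given points is a dense subspace, and hence the whole space.

For small $\varepsilon$, the function $\tau^{-1}\circ\varepsilon P_i$ is defined near each point $(x-h)'$, using the local inverse of $\tau$ at zero. Match its derivatives with one hidden layer and row $v+1$ of $U^i$. Set the other rows of $U^i$ to zero, and use $d^i$ to produce $\kappa e_i$. ∎

*Proof of Theorem 4.3.* Suppose the algorithm makes $s$ calls on the constant network $f^0$. Replacing $f^0$ by $f^p$ does not affect calls to derivatives of order above $N-1$. It changes any other call of the first kind only through the pairings of $p$ with
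$$\xi_1'\otimes\cdots\otimes\xi_k'\otimes((x-h)')^{\otimes(N-1-k)}\otimes\mathbb R^v.$$
It changes a call of the second kind only through the pairings of $p$ with
$$\mathbb R^v\otimes\xi_1'\otimes\cdots\otimes\xi_k'\otimes((x-h)')^{\otimes(N-2-k)}\otimes\omega^\top e_{v+1}.$$
Thus the calls give subspaces $V_1,\ldots,V_s$, each consisting of tensors of rank at most one.

Let $\ell^{(N)}$ be level $N$ of $\ell$. Suppose that $\mathrm{Sym}\,\ell^{(N)}\notin\sum_j\mathrm{Sym}\,V_j$. Then some $p$ in the range of $\mathrm{Sym}$ is orthogonal to every $V_j$ but not to $\ell$. Apply Lemma E.2 at $h$ and the points of the calls, with an order exceeding $N$ and the order of every call. This gives a network with the same answers as $f^0$. By (11), its Log-ODE vector field at $h$ is different, which contradicts the correctness of the algorithm.

Therefore, $\mathrm{Sym}\,\ell^{(N)}$ is the symmetrisation of a sum of $s$ tensors of rank at most one. It lies in the image of a fixed polynomial map on $\mathbb R^{sNv}$, which we compose with the orthogonal projection onto $\mathrm{Sym}(\mathfrak L_N)$. If $sNv<\dim\mathrm{Sym}(\mathfrak L_N)$, this image has measure zero. So does its preimage under the linear surjection $\ell\mapsto\mathrm{Sym}\,\ell^{(N)}$. Lemma E.1 completes the proof. ∎
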